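\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\theoremstyle{definition}
\newtheorem{ejem}{Example}

\newcommand{\MA}{\mathcal{A}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf EFX and Pareto optimality at almost no cost in welfare
for generalized binary utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under generalized binary (or restricted additive) utilities, every good has a
price, and each agent values it either at that price or at zero. Camacho,
Fonseca-Delgado, Pino P\'erez and Tapia showed that a greedy rule then
maximizes the utilitarian welfare and is Pareto optimal (PO) and envy-free up
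to any positively valued good (EFX). They asked whether it also approximates
the Nash welfare. It does not. We show that its three properties can
nevertheless be imposed on any given allocation with almost no loss. From an
allocation $F$ and a number $\eps>0$, we compute an allocation which has the
three properties exactly, in which the least utility is no smaller than in $F$,
and in which the sum of the $k$ least utilities is at least $1-\eps$ times the
corresponding sum in $F$, for every $k$. The number of operations is polynomial
in $1/\eps$ and in the numbers of agents and goods. Thus, for these utilities,
every approximation algorithm for the Nash welfare, or for any power mean of
exponent at most one, can be made EFX and PO at the cost of a factor $1-\eps$.
In particular, EFX and PO can be obtained in polynomial time together with an
$(e^{1/e}+\eps)$-approximation of the Nash welfare, or together with a
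$(4+\eps)$-approximation of the egalitarian welfare, for any fixed $\eps$. For
generalized binary chores there is no loss at all.
\end{abstract}

\section{Introduction}\label{sec:intro}

When indivisible resources are divided among agents, the outcome is usually
judged in three ways. One asks whether some agent envies another, whether
anything has been wasted, and how well off the group is according to a social
welfare function. Under additive utilities these requirements conflict.
Envy-freeness up to any good (EFX) can be incompatible with Pareto optimality
(PO), even if all values are positive \cite{MRT26}. Imposing EFX can also cost
about half of the Nash welfare \cite{CGH19,FMP24}. It is therefore useful to
know classes of utilities in which the three requirements can be met together,
and met efficiently.

Camacho, Fonseca-Delgado, Pino P\'erez and Tapia \cite{CFPT23} studied one such
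class, the \emph{generalized binary} utilities. Each resource has a price, and
each agent values it at that price or at zero. The class contains the binary
and the identical utilities, and it is also known as the restricted additive
class. Their main result \cite[Theorem~8]{CFPT23} is that a greedy algorithm
returns an allocation which is EFX, PO and of maximum utilitarian welfare, both
for goods and for chores. As in their work, EFX refers here to the removal of
resources of nonzero value.

In this class, however, the utilitarian welfare says little. Every allocation
which gives each good to somebody who wants it is a maximizer. The Nash and the
egalitarian welfare do distinguish among these allocations, and both are
NP-hard to maximize. The authors of \cite{CFPT23} observe that their algorithm
does not maximize the egalitarian welfare, and they close by asking whether it
approximates the Nash welfare. In fact both can be zero for its output while
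the optimum is positive (Example~\ref{ex:greedy}). On the other side, the
approximation algorithms for these two objectives \cite{BKV18a,CM19,DRZ20} do
not guarantee EFX.

In this work we show that there is no need to choose. We give an algorithm which
takes an arbitrary allocation and repairs it. Under generalized binary
utilities we establish the following results.

\begin{enumerate}
\item Any allocation of goods can be turned into one which is EFX, PO and of
maximum utilitarian welfare. The least utility does not decrease and, for every
$k$, the sum of the $k$ least utilities keeps at least a fraction $1-\eps$ of
its value. The number of operations is polynomial in $1/\eps$ and in the numbers
of agents and goods (Theorem~\ref{thm:main}).

\item For goods, requiring EFX and PO worsens the achievable approximation ratio
by at most a factor $1-\eps$, for every symmetric, concave, nondecreasing and
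homogeneous welfare function (Corollary~\ref{cor:transfer}). With known
algorithms this gives, for fixed $\eps$, the ratio $e^{1/e}+\eps$ for the Nash
welfare and the ratio $4+\eps$ for the egalitarian welfare
(Corollary~\ref{cor:numbers}).

\item The repair can be made in polynomial time with no loss if the ratio of the
largest to the smallest price is polynomially bounded
(Corollary~\ref{cor:exact}). The same holds for chores with arbitrary prices,
by a classical scheduling argument (Theorem~\ref{thm:chores}).
\end{enumerate}

\noindent
We thus keep the three properties of \cite[Theorem~8]{CFPT23} and add the
welfare guarantees, although for goods our running time is a much larger
polynomial. To our knowledge, no polynomial-time algorithm was known to combine
EFX and PO with these ratios on the whole class.

The difficulty is computational. If an allocation that wastes no good is not
EFX, then some good can be passed from a richer agent to a poorer one so that
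their utilities come closer. The gain may be exponentially small, so this gives
only a pseudo-polynomial bound. Ignoring small gains, or rounding the prices,
gives only an approximate form of EFX. Our algorithm does carry out the
transfers of small gain. The main step is a combinatorial proof that, once
negligible goods are set aside, few such transfers can occur in a row
(Lemma~\ref{lem:run}).

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:condition} gives a
sufficient condition for EFX and PO. Section~\ref{sec:algorithm} presents the
algorithm and its guarantees, and Section~\ref{sec:limits} shows some directions
in which they cannot be strengthened. Section~\ref{sec:related} compares them
with earlier work, and Section~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $\MA=\{1,\dots,n\}$ be the set of agents and let $\MR$ be a set of $m\ge1$
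resources. An allocation is a function $F:\MR\to\MA$, so every resource is
allocated. We write $F_i=F^{-1}(i)$ for the bundle of agent $i$. Each agent has
an additive utility function $u_i$, and $u(F)=(u_1(F_1),\dots,u_n(F_n))$ is the
utility vector of $F$.

\begin{defi}[\cite{CFPT23}]
A scenario is \emph{generalized binary} (\emph{g-binary}) if every resource $r$
has a price $p(r)\neq0$ such that $u_i(r)\in\{0,p(r)\}$ for all $i\in\MA$. It is
a \emph{goods} scenario if all prices are positive, and a \emph{chores} scenario
if all prices are negative.
\end{defi}

Prices are rational, and we put $p(S)=\sum_{r\in S}p(r)$. In a goods scenario,
agent $i$ \emph{wants} $r$ if $u_i(r)=p(r)$. As in \cite{CFPT23}, we assume that
every good is wanted by some agent. An \emph{operation} is an arithmetic
operation or a comparison.

\subsection{Fairness, efficiency, and social welfare}

\begin{defi}
An allocation $F$ of goods is \emph{EFX} if
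\[
u_i(F_i)\ge u_i(F_j\setminus\{r\})
\quad\text{for all } i,j\in\MA \text{ and all } r\in F_j \text{ with } u_i(r)>0.
\]
It is \emph{EFX$_0$} if this also holds when $u_i(r)=0$. An allocation $F$ of
chores is \emph{EFX} if
\[
u_i(F_i\setminus\{r\})\ge u_i(F_j)
\quad\text{for all } i,j\in\MA \text{ and all } r\in F_i \text{ with } u_i(r)<0.
\]
\end{defi}

An allocation is \emph{PO} if no other allocation is at least as good for all
agents and better for one of them. The utilitarian and the egalitarian welfare
and, for goods, the Nash welfare are
\[
SW_u(F)=\sum_{i}u_i(F_i),\qquad SW_e(F)=\min_i u_i(F_i),\qquad
SW_{Nash}(F)=\Big(\prod_i u_i(F_i)\Big)^{1/n}.
\]
We take the $n$-th root because approximation ratios are customarily stated for
it. The set of allocations which maximize $SW_u$ is denoted by $MSW_u$. Every
allocation in $MSW_u$ is PO.

To deal with many welfare functions at once we use the generalized Lorenz order.

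\begin{defi}
For $x\in\mathbb R^n$, let $L_k(x)$ be the sum of the $k$ least entries of $x$.
We write $x\succeq y$ if $L_k(x)\ge L_k(y)$ for $k=1,\dots,n$.
\end{defi}

This relation is transitive. It is preserved when both vectors are multiplied
by a positive number, and it holds whenever $x\ge y$ coordinatewise. It also
rewards equalizing transfers, a standard fact which we will use repeatedly.

\begin{lema}\label{lem:transfer}
Let $x\in\mathbb R^n$ and $0<d\le x_j-x_i$. Let $x'$ be obtained by subtracting
$d$ from $x_j$ and adding it to $x_i$. Then $x'\succeq x$, and
$\sum_k f(x'_k)\le\sum_k f(x_k)$ for every convex function $f$.
\end{lema}

We call a function $W:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ \emph{regular} if
it is symmetric, concave and nondecreasing, and $W(cx)=cW(x)$ for all $c>0$. The
three welfare functions above are regular functions of the utility vector. So
is every power mean of exponent at most one.

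We denote by $\Gamma^*$ the allocation of goods constructed in \cite{CFPT23}.
The goods are taken by decreasing price. Each goes to the currently poorest
agent who wants it, and ties go to the least index.

\begin{ejem}\label{ex:greedy}
Take two agents, a good of price $2$ wanted by both, and a good of price $1$
wanted only by agent~$1$. Then $\Gamma^*$ gives both goods to agent~$1$, so its
Nash and egalitarian welfare are zero. Yet the utility vector $(1,2)$ is
feasible.

Ties are not the only cause of loss. In Table~\ref{tab:greedy} the choice of the
receiver is never tied, and $u(\Gamma^*)=(3,8)$. The allocation $G$ has no envy
and $u(G)=(5,6)$.
\begin{table}[H]
\centering
\caption{Utility functions and two allocations.}\label{tab:greedy}
\begin{tabular}{cccccccc}
\hline
 & $r_1$&$r_2$&$r_3$&$r_4$&$r_5$&$r_6$&$r_7$\\ \hline
$u_1$&3&2&2&0&0&0&0\\
$u_2$&0&2&2&1&1&1&1\\ \hline
$\Gamma^*$&1&2&2&2&2&2&2\\
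$G$&1&1&2&2&2&2&2\\ \hline
\end{tabular}
\end{table}
\end{ejem}

\section{A sufficient condition for EFX and PO}\label{sec:condition}

Consider a goods g-binary scenario. Number the goods so that
$p(r_1)\ge\dots\ge p(r_m)$, and say that $r_k$ \emph{precedes} $r_l$ if $k<l$.
The words \emph{first} and \emph{last}, applied to the goods of a bundle, refer
to this order.

\begin{defi}
The \emph{height} $h(r)$ of an allocated good $r$ is the total price of the
goods which lie in the same bundle as $r$ and precede it.
\end{defi}

One may picture a bundle as a stack with the most expensive good at the bottom.
Then $h(r)$ is the level at which $r$ rests. The next lemma isolates the
property of $\Gamma^*$ on which the argument of \cite{CFPT23} relies.

\begin{lema}\label{lem:height}
Under a goods g-binary scenario, let $G$ be an allocation which gives every good
to an agent who wants it. Suppose that $h(r)\le u_i(G_i)$ whenever agent $i$
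wants good $r$. Then $G\in MSW_u$, and $G$ is PO and EFX.
\end{lema}

\section{A repair algorithm and its behavior}\label{sec:algorithm}

Algorithm~\ref{alg} moves a given allocation towards the condition of
Lemma~\ref{lem:height}. It keeps disjoint bundles $B_1,\dots,B_n$, in which
every agent holds only goods that she wants. Throughout, $b_i$ stands for the
current value of $p(B_i)$, which we call the \emph{load} of $i$. Heights refer
to the current bundles. The goods outside the bundles lie in two sets $Z$ and
$Q$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A goods g-binary scenario, an allocation $F$, a rational $\eps\in(0,1)$}
\KwOut{An allocation $\Gamma$}
$B_i\gets F_i$ for all $i$, then pass every good not wanted by its holder to an
agent who wants it\label{ln:clean}\;
$\delta\gets\eps/(2m)$, \ $\theta\gets\min_i b_i$, \ $Q\gets\emptyset$\;
$Z_i\gets\{r\in B_i: p(r)<2\delta\theta\}$ and $B_i\gets B_i\setminus Z_i$ for
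all $i$, \ $Z\gets\bigcup_i Z_i$\label{ln:Z}\;
\While{one of the following rules applies\label{ln:loop}}{
apply once the first rule that does\;
\textbf{Drop:} if $r\in B_j$ and $p(r)<\delta b_j$, move $r$ to $Q$\;
\textbf{Swap:} if $j$ wants $q\in Q$ and $q$ precedes some $r\in B_j$, move $q$
to $B_j$ and $r$ to $Q$\;
\textbf{Transfer:} among the pairs $(i,r)$ such that $r$ lies in a bundle, $i$
wants $r$ and $h(r)>\max\{\theta,b_i\}$, take one with least $b_i$ and move $r$
to $B_i$\;
}
\For{$r\in Q\cup Z$, from first to last\label{ln:final}}{
\eIf{$r\in Z_j$ for some $j$ with $b_j<\theta$}
{add $r$ to $B_j$\;}
{give $r$ to an agent of least load among those who want it\;}
}
\Return{$\Gamma$, where $\Gamma_i=B_i$}
\caption{Repairing an allocation of goods}\label{alg}
\end{algorithm}

Each rule has its own task. Transfers remove the violations of the height
condition. Drops set aside the goods which are negligible for their holders, and
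this is what keeps the number of transfers polynomial. Swaps ensure that the
goods set aside can later be put on top of the stacks without lifting any other
good. The main loop never increases the number of goods in the bundles, so at
most $m$ drops occur. The set $Z$ protects the least utility. Apart from the
test concerning $Z$, the final loop is the greedy rule of \cite{CFPT23}. All
choices left open may be made arbitrarily.

\begin{ejem}\label{ex:run}
Take the scenario and the allocation $F$ of Table~\ref{tab:run}, with
$\eps=1/2$. Here $u(F)=(11,4,3)$ and $\theta=3$, and no good is ever set aside.
The good $r_2$ has height $6>b_2$, so it passes to agent~$2$. This lifts $r_4$
and $r_5$ to the heights $5$ and $7$, and now agent~$3$ can claim either of
them. If she takes $r_5$, the algorithm stops with $u(\Gamma)=(6,7,5)$. The sums
$L_1,L_2,L_3$ have gone from $3,7,18$ to $5,11,18$.
\begin{table}[H]
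\centering
\caption{A run of Algorithm~\ref{alg}.}\label{tab:run}
\begin{tabular}{cccccc}
\hline
 & $r_1$&$r_2$&$r_3$&$r_4$&$r_5$\\ \hline
$u_1$&6&5&0&0&0\\
$u_2$&6&5&0&2&2\\
$u_3$&0&0&3&2&2\\ \hline
$F$&1&1&3&2&2\\
$\Gamma$&1&2&3&2&3\\ \hline
\end{tabular}
\end{table}
\end{ejem}

The example shows that one transfer can create the need for others. To bound
their number we divide them into two kinds. Put
\[
N=4m^3,\qquad \kappa=\frac{\delta}{2N}.
\]
For a transfer, let $\rho$ be the load of the receiver just before it and let
$\sigma$ be the load of the donor just after it. We call the transfer
\emph{short} if $\sigma\le(1+\kappa)\rho$, and \emph{long} otherwise. A long
transfer makes the loads noticeably more equal, so long transfers can be counted
with a potential function. In a short transfer the two agents almost exchange
their loads, and the progress can be arbitrarily small. The key fact is that
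this cannot go on for long.

\begin{lema}\label{lem:run}
The main loop of Algorithm~\ref{alg} never performs $N$ short transfers in
consecutive iterations.
\end{lema}

This leads to our main result.

\begin{theorem}\label{thm:main}
Under a goods g-binary scenario, let $F$ be any allocation and let
$\eps\in(0,1)$ be rational. Algorithm~\ref{alg} returns an allocation $\Gamma$
such that
\begin{enumerate}
\item $\Gamma\in MSW_u$, and $\Gamma$ is PO and EFX;
\item $SW_e(\Gamma)\ge SW_e(F)$;
\item $u(\Gamma)\succeq(1-\eps)\,u(F)$.
\end{enumerate}
Its main loop has $O((n+m)m^{10}/\eps^2)$ iterations, each of $O(nm)$
operations.
\end{theorem}

The bound does not depend on the prices, and we have not tried to optimize it.
Note that $\eps$ affects only the third property. The fairness and the
efficiency are exact. Note also that the algorithm is not told which welfare
function is of interest. A single output serves all the regular ones.

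\begin{coro}\label{cor:transfer}
Under a goods g-binary scenario, the allocation $\Gamma$ of
Theorem~\ref{thm:main} satisfies $W(u(\Gamma))\ge(1-\eps)W(u(F))$ for every
regular $W$. Hence a polynomial-time algorithm which attains a fraction $\alpha$
of the maximum of $W$ in these scenarios yields one which attains a fraction
$(1-\eps)\alpha$ and whose output is EFX, PO and in $MSW_u$.
\end{coro}

We apply this to two published results. For every fixed $\eps>0$, one can
compute in polynomial time
\begin{itemize}
\item under additive utilities for goods, an allocation whose Nash welfare is at
least the maximum divided by $e^{1/e}+\eps$ \cite{BKV18a};
\item under a goods g-binary scenario, an allocation whose egalitarian welfare
is at least the maximum divided by $4+\eps$ \cite{CM19,DRZ20}.
\end{itemize}

\begin{coro}\label{cor:numbers}
Fix $\eps>0$. Under a goods g-binary scenario, one can compute in polynomial
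time two allocations $\Gamma'$ and $\Gamma''$, each of them EFX, PO and in
$MSW_u$, such that
\[
SW_{Nash}(\Gamma')\ge\frac{\max_G SW_{Nash}(G)}{e^{1/e}+\eps},
\qquad
SW_e(\Gamma'')\ge\frac{\max_G SW_e(G)}{4+\eps}.
\]
Both maxima range over all allocations, fair or not.
\end{coro}

Welfare is lost only when goods are set aside. This need not happen if the
prices are of comparable size, however many digits they have.

\begin{coro}\label{cor:exact}
Under a goods g-binary scenario, let $\Delta=p(r_1)/p(r_m)$. From any allocation
$F$ one can compute an allocation $\Gamma\in MSW_u$ which is PO and EFX and
satisfies $u(\Gamma)\succeq u(F)$. The number of operations is polynomial in
$n$, $m$ and $\Delta$.
\end{coro}

The case of chores is much easier. A chore which somebody values at zero can be
given to that agent, and all agents agree on the remaining chores. These can be
balanced by a known rule for identical machines \cite{EKM03,FGLMR03}. We record
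the consequence in order to cover both halves of \cite[Theorem~8]{CFPT23}.

\begin{theorem}\label{thm:chores}
Under a chores g-binary scenario, from any allocation $F$ one can compute, in
$O(m\log m+nm)$ operations, an allocation $\Gamma\in MSW_u$ which is PO and EFX
and satisfies $u(\Gamma)\succeq u(F)$.
\end{theorem}

\section{Some limits of the repair}\label{sec:limits}

Three natural strengthenings of Theorem~\ref{thm:main} are false, whatever the
algorithm. First, the comparison with $F$ cannot be made agent by agent.

\begin{ejem}
There are $n$ goods of price $1$, wanted by everybody, and $F$ gives all of them
to agent~$1$. Every EFX allocation gives one good to each agent. So agent~$1$
keeps only a fraction $1/n$ of her utility.
\end{ejem}

Second, EFX cannot be replaced by EFX$_0$. The following example is due to Plaut
and Roughgarden \cite{PR20}.

\begin{ejem}
Take $\eta=0$ in Table~\ref{tab:limits}. A PO allocation gives $r_2$ to
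agent~$1$ and $r_3$ to agent~$2$. The agent who does not get $r_1$ has utility
$1$. She values the other bundle at $2$ even after the removal of the good that
she does not want.
\begin{table}[H]
\centering
\caption{Utility functions with a low value $\eta$.}\label{tab:limits}
\begin{tabular}{cccc}
\hline
 & $r_1$&$r_2$&$r_3$\\ \hline
$u_1$&2&1&$\eta$\\
$u_2$&2&$\eta$&1\\ \hline
\end{tabular}
\end{table}
\end{ejem}

Third, the theorem does not extend to the larger class considered in
\cite[Section~5]{CFPT23}, where the value zero is replaced by a small positive
number.

\begin{ejem}
Take $\eta=1/10$ in Table~\ref{tab:limits}. The allocation with
$F_1=\{r_1,r_2\}$ and $F_2=\{r_3\}$ has $L_2(u(F))=4$. In an EFX allocation the
holder of $r_1$ has no other good, so the utilities add up to $3.1$. Hence no
EFX allocation is in $MSW_u$, and none has the third property of
Theorem~\ref{thm:main} for $\eps=1/5$.
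\end{ejem}

\section{Related work}\label{sec:related}

Our starting point is \cite{CFPT23}, from which we take the model and the greedy
rule of the final loop. Welfare guarantees together with EFX were known for the
two subclasses that motivated that work. For identical utilities, Barman,
Krishnamurthy and Vaish \cite{BKV18b} proved that every EFX allocation is a
$1.061$-approximation of the Nash welfare. For binary utilities they maximize
the Nash welfare exactly, and this is compatible with EFX \cite{ABFHV21}. For
general additive utilities, the $(e^{1/e}+\eps)$-approximation of \cite{BKV18a}
is tied to the weaker notion of envy-freeness up to one good.

Later work on g-binary goods has mostly pursued other notions of fairness.
Akrami, Rezvan and Seddighin \cite{ARS22} obtain EFX$_0$ after discarding at
most $\lfloor n/2\rfloor-1$ goods, as well as complete allocations which are
envy-free up to any two goods. Kaviani, Seddighin and Shahrezaei \cite{KSS24}
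obtain a $1/\sqrt2$-approximation of EFX$_0$, a factor which has since been
reached for all additive utilities \cite{HV26}. Such notions are in general
incompatible with PO \cite{ARS22}, so these results and ours are not comparable.
Akrami et al.\ \cite{AFMMR26} use the greedy rule to compute epistemic EFX
allocations. For g-binary chores, Lin, Wu and Zhou \cite{LWZ26} combine EFX with
maximin shares.

Starting from an allocation of high welfare and making it fair is the approach
of Caragiannis, Gravin and Huang \cite{CGH19} and of Feldman, Mauras and Ponitka
\cite{FMP24}. Their results cover all additive utilities. For exact EFX they
leave goods unallocated and keep about half of the Nash welfare. In our smaller
class all goods are allocated, the result is PO, and the loss is arbitrarily
small for all regular welfare functions at once.

The closest technical precedents come from load balancing, where agents are
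machines and resources are jobs. On identical machines, an equilibrium can be
reached by moving each job at most once \cite{EKM03,FGLMR03}. This is the
argument behind Theorem~\ref{thm:chores}. For jobs restricted to subsets of the
machines, Gairing, L\"ucking, Mavronicolas and Monien \cite{GLMM04} turn any
assignment into an equilibrium in polynomial time, by flow techniques, without
increasing the maximum load. A bound on an extreme load does not control the
Nash welfare, which is why we follow all the sums $L_k$. Setting small jobs
aside and adding them greedily at the end is a standard device in approximation
schemes \cite{HS87}. What we add is the bound on short transfers and the swap
rule, which together let this device produce exact EFX.

\section{Concluding remarks}\label{sec:conclusion}

In g-binary scenarios, EFX, PO and maximum utilitarian welfare can be imposed on
any allocation in polynomial time. For goods this costs nothing in egalitarian
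welfare and an arbitrarily small fraction of any regular welfare. Any future
improvement in the approximation of the Nash or the egalitarian welfare in this
class will therefore carry over to EFX and PO allocations.

Two questions remain about the repair itself. We do not know whether the factor
$1-\eps$ can be removed in polynomial time for goods with arbitrary prices. It
would also be desirable to bring the running time closer to that of the greedy
rule. Finally, our results do not bear on the existence of complete EFX$_0$
allocations for g-binary goods, which as far as we know is still open.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\bar x$ be $x$ with the entries $i$ and $j$ exchanged, and put
$\lambda=d/(x_j-x_i)\in(0,1]$. Then $x'=(1-\lambda)x+\lambda\bar x$. The
function $L_k$ is symmetric, and it is concave because it is a minimum of linear
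functions. So $L_k(x')\ge L_k(x)$. In the same way, $\sum_k f(x_k)$ is symmetric
and convex, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
We have $SW_u(G)=p(\MR)$, and no allocation has more. So $G\in MSW_u$ and $G$ is
PO. Let $r\in G_j$ with $u_i(r)>0$, and let $r'$ be the last good of $G_j$ that
$i$ wants. Then $p(r)\ge p(r')$, and all other goods of $G_j$ that $i$ wants
precede $r'$. Hence
\[
u_i(G_j\setminus\{r\})\le u_i(G_j\setminus\{r'\})\le h(r')\le u_i(G_i).
\qedhere
\]
\end{proof}

Before proving Lemma~\ref{lem:run} we collect some facts about transfers. A pair
$(i,r)$ is a \emph{complaint} if $r$ lies in a bundle, $i$ wants $r$ and
$h(r)>\max\{\theta,b_i\}$. The holder of $r$ is not $i$, since the height of a
good is less than the load of its holder. A transfer of $r$ to $i$ is a
\emph{push} if $r$ precedes some good that $i$ already holds. Consider a
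transfer of $r$ from $j$ to $i$.

\begin{itemize}
\item[(F1)] The drop rule has priority. So, just before the transfer,
$p(r')\ge\delta b_k$ for every agent $k$ and every $r'\in B_k$.

\item[(F2)] With $h(r)$ taken before the transfer,
$\sigma\ge h(r)>\max\{\theta,\rho\}$. In particular, both $i$ and $j$ have load
greater than $\rho$ afterwards. Also $p(r)<b_j-b_i$ before the transfer, so
Lemma~\ref{lem:transfer} applies to the vector of loads.

\item[(F3)] The new height of $r$ is at most $\rho$, so it has decreased. The
only goods whose height increases are the goods of $i$ that $r$ precedes. Thus
no height increases unless the transfer is a push.
\end{itemize}

\medskip
\noindent{\bf Lemma~\ref{lem:run}.}
{\em The main loop of Algorithm~\ref{alg} never performs $N$ short transfers in
consecutive iterations.}

\begin{proof}
Suppose that it does. Number these transfers $1,\dots,N$, and let $\rho_t$ and
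$\sigma_t$ be the values of $\rho$ and $\sigma$ for transfer $t$. We have
$\rho_t<\sigma_t\le(1+\kappa)\rho_t$, so $\rho_t>0$. Since $0<\delta<1$,
\begin{equation}\label{eq:kappa}
(1+\kappa)^N\le e^{\delta/2}\le1+\delta.
\end{equation}
All five claims below refer only to these $N$ transfers.

\medskip\noindent
\emph{Claim 1. The donor always gives the last good of her bundle.}

Suppose that $j$ gives $r$ in transfer $t$, and that $r$ precedes some
$r'\in B_j$. By (F1) and (F2),
\[
\sigma_t\ge h(r)+p(r')>\rho_t+\delta b_j>(1+\delta)\rho_t>(1+\kappa)\rho_t.
\]
So the transfer is not short, a contradiction.

\medskip\noindent
\emph{Claim 2. For $t<N$ we have $\rho_t\le(1+\kappa)\rho_{t+1}$. If transfer
$t$ is not a push, then $\rho_t\le\rho_{t+1}$.}

Assume that $\rho_{t+1}<\rho_t$, since otherwise there is nothing to prove. Let
transfer $t$ move $r$ to $i$, and let transfer $t+1$ move $r'$ to $k$. By (F2),
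agent $k$ took no part in transfer $t$. So her load was already $\rho_{t+1}$
before it. The rule selects a complaint of least load, hence $(k,r')$ was not a
complaint at that moment. It is one afterwards, so transfer $t$ increased the
height of $r'$. By (F3), transfer $t$ is a push, $r'$ belongs to $i$, and $r$
precedes $r'$. Thus $i$ is the donor of transfer $t+1$, and
\[
(1+\kappa)\rho_{t+1}\ge\sigma_{t+1}=\rho_t+p(r)-p(r')\ge\rho_t.
\]

\medskip\noindent
\emph{Claim 3. Between two donations by the same agent, that agent receives a
good.}

Otherwise some agent donates in transfers $t<t'$ and takes no part in those
between them. Her load just before transfer $t'$ is $\sigma_t$, so (F1) gives
$\sigma_{t'}\le(1-\delta)\sigma_t$. By Claim~2 and \eqref{eq:kappa},
\[
\rho_{t'}<\sigma_{t'}\le(1-\delta)(1+\kappa)\rho_t
\le(1-\delta)(1+\kappa)^{1+t'-t}\rho_{t'}\le(1-\delta^2)\rho_{t'},
\]
which is impossible.

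\medskip\noindent
\emph{Claim 4. At most $m(m+1)/2$ of the transfers are pushes.}

Give $r_k$ the weight $m+1-k$, so that a good weighs more than those it
precedes. At each moment, define the \emph{core} of agent $j$ as follows. If she
has taken part in one of the $N$ transfers, and was the donor in the most recent
such transfer, her core is $B_j$. Otherwise it is $B_j$ without its last good,
or the empty set if $B_j$ is empty. The cores are disjoint, so their total
weight is an integer between $0$ and $m(m+1)/2$.

Consider a transfer of $r$ from $j$ to $i$, and let $B_j$ and $B_i$ be the
bundles before it. By Claims~1 and~3, the core of $j$ is $B_j\setminus\{r\}$
both before and after. The old core of $i$ is a subset of $B_i$. If the transfer
is not a push, her new core is $B_i$. If it is a push, her new core is
$(B_i\cup\{r\})\setminus\{\ell\}$, where $\ell$ is the last good of $B_i$. This
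set weighs more than $B_i$, because $r$ precedes $\ell$. So the total weight of
the cores never decreases, and it increases at every push.

\medskip\noindent
\emph{Claim 5. A block of consecutive transfers without a push has length at
most $m$.}

Inside such a block no height increases, by (F3), and $\rho_t$ does not
decrease, by Claim~2. Let $r$ be moved in transfer $t$. At every later transfer
$t'$ of the block we have $h(r)\le\rho_t\le\rho_{t'}$, so $r$ is not the good
moved. Hence each good moves at most once in the block.

\medskip
By Claims~4 and~5,
\[
N\le\frac{m(m+1)}2+m\Big(\frac{m(m+1)}2+1\Big)=\frac{m(m+1)^2}{2}+m\le3m^3.
\]
This contradicts $N=4m^3$.
\end{proof}

\medskip
\noindent{\bf Theorem~\ref{thm:main}.}
{\em Under a goods g-binary scenario, Algorithm~\ref{alg} returns an allocation
$\Gamma\in MSW_u$ which is PO and EFX and satisfies $SW_e(\Gamma)\ge SW_e(F)$
and $u(\Gamma)\succeq(1-\eps)u(F)$. Its main loop has $O((n+m)m^{10}/\eps^2)$
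iterations, each of $O(nm)$ operations.}

\begin{proof}
After line~\ref{ln:clean}, every agent holds only goods that she wants, and all
later steps preserve this. So loads are utilities. Let $x$ be the vector of
loads after line~\ref{ln:clean}. Then $x\ge u(F)$ coordinatewise, and
$\theta=\min_i x_i\ge SW_e(F)$.

\medskip\noindent
\emph{Drops and swaps.}
A drop lowers the number of goods in the bundles by one. Swaps and transfers do
not change this number. So there are at most $m-|Z|$ drops. Give $r_k$ the
weight $m+1-k$ again. The weight of $Q$ starts at zero, grows by at most $m$ at
a drop, and falls by at least one at a swap. So there are at most $m^2$ swaps.

\medskip\noindent
\emph{Long transfers.}
Let $\mathcal M=\{k\,p(r): r\in\MR,\ k=1,\dots,m\}$. For $M\in\mathcal M$ put
$f_M(z)=(\max\{0,1-z/M\})^2$. This function is convex and nonincreasing, and it
takes values in $[0,1]$ for $z\ge0$. Define
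\[
\Phi=\sum_{M\in\mathcal M}\ \sum_{i\in\MA}f_M(b_i),
\qquad\text{so that}\qquad 0\le\Phi\le nm^2.
\]
A drop changes one load, so it increases $\Phi$ by at most $m^2$. A swap lowers
no load, so it does not increase $\Phi$. By (F2) and Lemma~\ref{lem:transfer}, a
transfer increases none of the inner sums.

Consider a long transfer of $r$. Let $b=\sigma+p(r)$ be the load of the donor
before it, and let $r^*$ be her first good. Since $h(r)>0$, we have $r\ne r^*$.
Thus $\sigma\ge p(r^*)\ge p(r)$, and so $\sigma\ge b/2$. As the transfer is long
and $\kappa\le1$,
\[
\sigma-\rho>\frac{\kappa}{1+\kappa}\,\sigma\ge\frac{\kappa b}{4}.
\]
Let $M$ be the least integer multiple of $p(r^*)$ with $M\ge b$. From
$p(r^*)\le b\le m\,p(r^*)$ we get $M\in\mathcal M$ and $M\le2b$. The two loads
change from $\rho$ and $\sigma+p(r)$ to $\rho+p(r)$ and $\sigma$. These four
numbers lie in $[0,M]$, where $f_M$ is quadratic. By (F1), $p(r)\ge\delta b$. So
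the inner sum for $M$ decreases by
\[
\frac{2\,p(r)(\sigma-\rho)}{M^2}
\ge\frac{2\,\delta b\cdot\kappa b/4}{4b^2}=\frac{\delta\kappa}{8}.
\]
The drops increase $\Phi$ by at most $m^3$ in total. Hence the number of long
transfers is at most
\[
\frac{8(nm^2+m^3)}{\delta\kappa}=\frac{256\,(n+m)\,m^7}{\eps^2}.
\]

\medskip\noindent
\emph{Running time.}
By Lemma~\ref{lem:run}, any $4m^3$ consecutive iterations include a drop, a swap
or a long transfer. So the main loop ends after $O((n+m)m^{10}/\eps^2)$
iterations. Once the goods are sorted, one can compute all loads, heights and
last goods, and then test the three rules, in $O(nm)$ operations. The rest of
the algorithm, including the sorting, takes $O(m\log m+nm)$ operations. The
numbers compared are sums of prices, possibly multiplied by $\delta$ or
$2\delta$, so their encoding length is polynomial.

\medskip\noindent
\emph{Property 2.}
We show that throughout the main loop
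\begin{equation}\label{eq:floor}
b_j+p(Z_j)\ge\theta\qquad\text{for all } j\in\MA.
\end{equation}
At the start the left side equals $x_j$. A load decreases only at a drop or at a
donation. After a donation it exceeds $\theta$, by (F2). Suppose that $j$ drops
$r$ when her load is $b_j$. The goods of $Z$ take no part in the main loop, so
$2\delta\theta\le p(r)<\delta b_j$. Thus $b_j>2\theta$, and her new load exceeds
$(1-\delta)b_j\ge b_j/2>\theta$. This proves \eqref{eq:floor}.

In the final loop no load decreases. If $j$ ended with a load below $\theta$,
she would be below $\theta$ during the whole final loop. She would then receive
all of $Z_j$, and by \eqref{eq:floor} she would end with at least $\theta$.
Therefore
\begin{equation}\label{eq:min}
u_j(\Gamma_j)\ge\theta\ge SW_e(F)\qquad\text{for all } j\in\MA.
\end{equation}

\medskip\noindent
\emph{Property 1.}
When the main loop ends there is no complaint, that is,
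\begin{equation}\label{eq:nocomplaint}
h(r)\le\max\{\theta,b_i\}\qquad
\text{whenever $r$ lies in a bundle and $i$ wants $r$.}
\end{equation}
We check that the final loop preserves \eqref{eq:nocomplaint}. Suppose that it
gives $q$ to $j$. We claim that every good held by $j$ precedes $q$. For the
goods she has received in the final loop, this follows from the order of that
loop. Let $r$ be a good that she held at the end of the main loop. If $q\in Q$,
then $r$ precedes $q$ because $j$ wants $q$ and no swap was possible. If
$q\in Z$, then $p(q)<2\delta\theta\le p(r)$. This proves the claim.

Consequently no existing height changes, and no load decreases. The height of
$q$ is the load of $j$ just before she receives it. This load is either less
than $\theta$, or least among the loads of the agents who want $q$. So
\eqref{eq:nocomplaint} also holds for $q$.

At the end all goods are allocated. By \eqref{eq:min} and
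\eqref{eq:nocomplaint}, we have $h(r)\le u_i(\Gamma_i)$ whenever $i$ wants $r$.
Lemma~\ref{lem:height} now gives Property~1.

\medskip\noindent
\emph{Property 3.}
Line~\ref{ln:Z} lowers the load of $j$ by at most
$2\delta\theta|Z|\le2\delta|Z|x_j$. So afterwards the vector of loads is at
least $(1-2\delta|Z|)x$ coordinatewise. Let $y$ and $y'$ be the vectors of loads
before and after a later step. For a drop, $y'\ge(1-\delta)y$. For a swap or a
step of the final loop, $y'\ge y$. For a transfer, $y'\succeq y$ by (F2) and
Lemma~\ref{lem:transfer}. If $D\le m-|Z|$ is the number of drops, we obtain
\begin{equation}\label{eq:loss}
u(\Gamma)\succeq(1-2\delta|Z|)(1-\delta)^{D}\,u(F).
\end{equation}
The factor is at least $1-2\delta|Z|-\delta D\ge1-2\delta m=1-\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
We use a classical fact from the theory of majorization \cite{MOA11}: if
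$x\succeq y$, then $x\ge z$ coordinatewise for some convex combination $z$ of
the vectors obtained by permuting the entries of $y$. For nonnegative vectors
and regular $W$ it follows that $W(x)\ge W(z)\ge W(y)$. Take $x=u(\Gamma)$ and
$y=(1-\eps)u(F)$, and use homogeneity. For the second assertion, run
Algorithm~\ref{alg} on the output of the given algorithm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:numbers}]
Compute an $(e^{1/e}+\eps/2)$-approximation of the Nash welfare. Run
Algorithm~\ref{alg} on it with a fixed rational $\eps'\in(0,1)$ such that
$(1-\eps')(e^{1/e}+\eps)\ge e^{1/e}+\eps/2$. By Corollary~\ref{cor:transfer},
the output can be taken as $\Gamma'$. For $\Gamma''$, run Algorithm~\ref{alg}
with parameter $1/2$ on a $(4+\eps)$-approximation of the egalitarian welfare,
and use Property~2 of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
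Take $\eps=1/(2\Delta)$. All loads, and $\theta$, are at most $m\,p(r_1)$. So
$2\delta\theta$ and $\delta b_j$ never exceed $\eps\,p(r_1)<p(r_m)$. Hence $Z$
is empty and there is no drop, and the factor in \eqref{eq:loss} equals $1$.
\end{proof}

\medskip
\noindent{\bf Theorem~\ref{thm:chores}.}
{\em Under a chores g-binary scenario, from any allocation $F$ one can compute,
in $O(m\log m+nm)$ operations, an allocation $\Gamma\in MSW_u$ which is PO and
EFX and satisfies $u(\Gamma)\succeq u(F)$.}

\begin{proof}
Put $c(r)=-p(r)>0$, and call a chore \emph{common} if no agent values it at
zero. First give each chore that is not common to an agent who values it at
zero. No utility decreases. Let $c_i$ be the total cost of the common chores
currently held by $i$, so that her utility is $-c_i$, and let $\mu=\min_i c_i$.

Now examine each common chore once, in order of nonincreasing cost. If the chore
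$r$ is held by $j$ and $c_j-c(r)>\mu$, move it to an agent $i$ with $c_i=\mu$.
By Lemma~\ref{lem:transfer}, the new utility vector dominates the old one in the
order $\succeq$. Both new costs exceed the old value of $\mu$, so $\mu$ never
decreases.

We claim that, from its examination on, a chore $r$ and its holder $j$ satisfy
$c_j-c(r)\le\mu$. This is true right after the examination. Later, $c_j$
increases only when $j$ has the least cost and receives a chore $r'$ with
$c(r')\le c(r)$, and then the inequality still holds.

Let $\Gamma$ be the final allocation. Each chore is held by an agent who values
it most, so $\Gamma\in MSW_u$ and $\Gamma$ is PO. If $r\in\Gamma_i$ and
$u_i(r)<0$, then $r$ is common, and for every $j$
\[
u_i(\Gamma_i\setminus\{r\})=-(c_i-c(r))\ge-c_j\ge u_i(\Gamma_j).
\]
So $\Gamma$ is EFX. After sorting, each chore takes $O(n)$ operations.
\end{proof}

\end{document}
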